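\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Pl}{\underline P}
\newcommand{\Bm}{B_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret Bounds for Reinforcement Learning\\ with Unknown Sharing of Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

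\begin{abstract}
We study exploration in finite-horizon MDPs when the learner does not know which steps of an episode share the same dynamics. With horizon $H$, $S$ states, $A$ actions and $T$ time-steps, the minimax regret is of order $\sqrt{HSAT}$ if all steps are known to agree, and $\sqrt{H^2SAT}$ if nothing is known. We determine it for every family of candidate sharing patterns among the steps. It is $\wt\Theta(\sqrt{H\kappa T})$, where the \emph{star number} $\kappa$ is the largest number of step--state--action triples such that each is separated from all the others by some candidate. More generally, we characterize which regret guarantees a single learner can offer under the different candidates. For example, one unknown change point within the episode costs only logarithmic factors, while two cost as much as arbitrary time dependence. The bounds match once $T$ exceeds a polynomial in $H,S,A$, up to logarithms of these parameters, of $T$ and of the number of distinct candidate classes. The algorithm runs in polynomial time, and its guarantee also covers sharing across states and actions.
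\end{abstract}

\section{Introduction}

We consider a reinforcement learning agent that acts in an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps, so for $T=KH$ steps in all. Before it can estimate anything, the agent must decide which observations to pool. Does a transition seen at step $3$ say anything about the same state and action at step $30$?

The theory of minimax regret usually settles this by assumption. If the dynamics are the same at every step, the UCBVI algorithm of \citet{azar} pools all steps and has regret $\wt O(\sqrt{HSAT})$ for large $T$, which is optimal. If the dynamics may depend on the step, the optimal regret is larger by a factor $\sqrt H$ \citep{jin,domingues}. Both results have since been sharpened considerably \citep{zhang24,zamir,zhou}, but the learner is still told which case it faces. Similarly, known equivalences between state--action pairs reduce the regret \citep{asadi}. An agent often knows less than this. It may know that the dynamics change once during the day but not when, or it may believe that they are stationary without being sure.

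The standard remedy is to treat each hypothesis as a separate model and select among them \citep{maillard,ortner,cutkosky}. The resulting bounds grow polynomially with the number of models. A single unknown change point already gives $H$ models, and these bounds are then no better than not pooling at all. The general bounds of \citet{foster} avoid this dependence, but they multiply a complexity of exploration by the complexity of estimating the whole model. They therefore miss the rate of \citet{azar} even when there is one hypothesis. Adaptation is also known to have a price in bandits \citep{lattimore,marinov}, so in general one should ask for a frontier of achievable guarantees.

In this paper we determine that frontier. A \emph{pattern} is a partition of the triples (step, state, action) into classes that share a transition law. The learner is given a family $\Phi$ of patterns, at least one of which is correct, and wants regret at most $B(\phi)$ whenever $\phi$ is correct. We show that, up to logarithmic factors and for large $T$, this is possible if
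\begin{equation}\label{eq:frontier}
B(\phi)\cdot\min_{\psi\in\Phi}B(\psi)\ \ge\ HT\cdot\kappa\big(\{\psi\in\Phi:B(\psi)\le B(\phi)\}\big)\qquad\text{for all }\phi\in\Phi,
\end{equation}
where $\kappa$ is the star number of Definition~\ref{def:star}. For every family of patterns over the steps, the condition is also necessary. Constant $B$ gives the minimax regret $\sqrt{H\kappa T}$, and the two classical rates are the cases $\kappa=SA$ and $\kappa=HSA$. For two patterns, the product form of Eq.~\ref{eq:frontier} is what the bandit results would suggest. Our main contribution is that one combinatorial quantity governs arbitrary overlapping families, with the sharp dependence on $H$ and no further factor of $S$.

The star number is modelled on that of \citet{hanneke} in active learning. It plays the role that the independence number plays for feedback graphs \citep{alon}. The difference from RL with feedback graphs \citep{dann} is that here the side observations may come from the wrong distribution. We handle this with two ingredients:
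\begin{itemize}
\item We compare transition laws only on the level sets of one reference value function. Following \citet{azar}, this avoids estimating $S$-dimensional distributions and lets us use the law of total variance. It also places all pooled estimates in a common metric space.
\item We let overlapping classes bet against each other, and we steer exploration to the places where they disagree. A random clustering of the metric space shows that the cost of settling these disagreements is controlled by $\kappa$, however many patterns there are.
\end{itemize}

Our results have limitations. The upper bound needs a large, though polynomial, number of episodes, and we have not optimized its logarithmic factors. We assume a fixed initial state, whereas \citet{azar} let it vary arbitrarily. Finally, the lower bound is proved only for patterns over the steps.

\section{Problem formulation}

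\textbf{Markov decision processes.} There are $S$ states, $A$ actions and $H$ steps per episode. We write $[n]=\{1,\dots,n\}$, and $\Z$ for the set of the $HSA$ \emph{triples} $z=(h,x,a)$. Taking action $a$ in state $x$ at step $h$ yields the reward $R(z)$ and a next state drawn from an unknown law $P(\cdot|z)$. For a function $V$ on states, $PV(z)=\sum_yP(y|z)V(y)$. In a formula involving $z$, the letters $h,x,a$ denote its coordinates.

\begin{assumption}\label{asm}
Every episode starts in the same state $x_1$. The rewards $R(z)\in[0,1]$ are known. After step $H$ the agent receives a known terminal reward in $[0,H]$, possibly zero, which depends on the final state.
\end{assumption}

Policies are Markov and may be randomized. Let $V^\pi_h\in[0,2H]$ be the value function of $\pi$ at step $h$, let $v(\pi)=V_1^\pi(x_1)$, and let $v^*=v(\pi^*)$ be the optimal value. If the learner follows $\pi_k$ in episode $k$, its regret is
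\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(v^*-v(\pi_k)\big).
\]

\textbf{Sharing patterns.} A \emph{pattern} $\phi$ is a partition of $\Z$, and its classes are called \emph{pools}. A pool is \emph{valid} if $P(\cdot|z)$ is the same for all its members. The MDP \emph{obeys} $\phi$ if all pools of $\phi$ are valid. A partition of $[H]$ defines a \emph{step pattern}, which pools $(h,x,a)$ with $(h',x,a)$ when $h$ and $h'$ are in the same class. Time-homogeneous MDPs correspond to one class of steps, and general MDPs to $H$ classes.

For a family $\Phi$ of patterns, $\C(\Phi)$ is the set of all their pools. It can be much smaller than $\Phi$. There are $2^{H-1}$ partitions of $[H]$ into intervals, but they have at most $H^2SA$ pools in total.

\begin{definition}[Star number]\label{def:star}
A set $X\subseteq\Z$ is a \emph{star} for $\Phi$ if for every $z\in X$ there is a pool $C\in\C(\Phi)$ with $C\cap X=\{z\}$. The \emph{star number} $\kappa(\Phi)$ is the largest size of a star.
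\end{definition}

For a single pattern, $\kappa$ is the number of pools. For step patterns, $\kappa$ is $SA$ times the size of the largest star of steps, defined in the same way on $[H]$.

A \emph{budget} is a function $B:\Phi\to(0,\infty)$. We put $\Bm=\min_\phi B(\phi)$ and $\Phi_b=\{\phi:B(\phi)\le b\}$. Given a confidence parameter $\delta\in(0,1)$, let
\[
L=2\ln\big(5HSAK\,|\C(\Phi)|/\delta\big).
\]
The symbol $\square$ stands for a positive absolute constant, not necessarily the same at each occurrence.

\section{Pooled policy elimination}

Our algorithm, \emph{pooled policy elimination} (\texttt{PPE}), is given in Algorithm~\ref{alg:main}. It first calls \texttt{warm-start}, which pools nothing and reduces the problem to a linear one. It then eliminates policies in phases. A phase of accuracy about $b/K$ uses only the patterns whose budget is at most $b$, since the guarantees for the others are by then secured. The algorithm stops as soon as $K$ episodes have been played.

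\begin{algorithm}[H]
\caption{\texttt{PPE}}\label{alg:main}
\begin{algorithmic}
\State Run \texttt{warm-start} to obtain $\wh V$, $\D_0$ and $\eps_0$
\For{$j=1,2,\dots$ as long as $b_j=2^{-j}K\eps_0/L^4$ is at least $\Bm$}
\State $n_j=\lceil K\Bm/(Lb_j)\rceil$ and $\eps_j=c\,2^{-j}\eps_0$, where $c\ge1$ is the absolute constant of Lem.~\ref{lem:phase}
\For{$r=H^{-2}2^{-i}$, $i=0,\dots,\lceil\log_2K\rceil$}
\State Run $\texttt{resolve}(\D_{j-1},\C(\Phi_{b_j}),n_j,r)$
\EndFor
\State Let $\wh P(\cdot|z)$ be the answer for $z$ at the smallest $r$ that gave one (any distribution if none did)
\State $\wh G(z)=\wh V_h(x)-R(z)-\wh P\,\wh V_{h+1}(z)$
\State $\D_j=\{d\in\D_{j-1}:\ip d{\wh G}\le\min_{d'\in\D_{j-1}}\ip{d'}{\wh G}+2\eps_j\}$
\EndFor
\State Play any flow of the last set in all remaining episodes
\end{algorithmic}
\end{algorithm}

The warm start keeps a lower confidence bound $\Pl$ on $P$, whose rows sum to at most one. The \emph{flow} of a policy gives, for each triple, the probability of visiting it under $\Pl$, where missing mass is lost. Flows form a polytope. To \emph{play} a flow $d$ is to follow the policy $\pi_d(a|h,x)\propto d(h,x,a)$, whose flow is $d$. Let $v^+(d)$ be the value of $\pi_d$ under $\Pl$ when mass lost at step $h$ is paid the largest possible remaining reward, $2H-h$. This is a linear function of $d$.

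\begin{algorithm}[H]
\caption{\texttt{warm-start}}\label{alg:warm}
\begin{algorithmic}
\State $\Gamma=H^2S^2A$, \ $n_0=\lceil K/\Gamma\rceil$, \ $\eps_0=HL\sqrt{32\Gamma/n_0}$, \ $\lambda=H^3S/\eps_0$
\For{episode $k=1,\dots,n_0$}
\State Let $N(z)$ and $N(z,y)$ count the earlier visits to $z$ and transitions from $z$ to $y$
\State $\Pl(y|z)=\big(\sqrt{N(z,y)}-\sqrt L\big)_+^2/\max(N(z),1)$ \ and \ $\beta(z)=8L/(N(z)+1)$
\State Play a flow maximizing $v^+(d)+\lambda\ip d\beta$, and let $U_k$ be the maximum
\EndFor
\State From now on use the $\Pl$ of an episode with the smallest $U_k$
\State $\wh V_{H+1}=$ terminal reward, \ $\wh V_h(x)=\max_a\big[R(z)+\Pl\,\wh V_{h+1}(z)+\big(1-\sum_y\Pl(y|z)\big)(2H-h)\big]$
\State \Return $\wh V$, $\eps_0$ and $\D_0=\{\text{flows }d:v^+(d)\ge\wh V_1(x_1)-5\eps_0\}$
\end{algorithmic}
\end{algorithm}

So far the tools are familiar: elimination with experimental design \citep{wagenmaker}, a reference value function \citep{zhang20} and an inverse-count bonus \citep{lee}. The new part is \texttt{resolve}, which uses the pools to estimate transition laws to accuracy about $r$. It may decline to answer at some triples. It receives a polytope $\D$ of flows, a set $\C$ of pools and a number of episodes $n$, and sets
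\[
t=\frac r{16L},\qquad \mu=\frac{10^6L}{nt^2}.
\]
It is built from three components.

\emph{A metric.} Let $\G$ consist of the sets $\{y:\wh V_{h+1}(y)>\tau\}$, for $h\in[H]$ and real $\tau$, and their complements. Then $|\G|\le4HS$. We represent a distribution $Q$ on states by the vector
\[
\theta(Q)=\Big(\sqrt{Q(E)+H^{-2}}\Big)_{E\in\G},
\]
and $\|\cdot\|$ denotes the maximum norm.

\emph{A design.} Suppose that each pool $C$ comes with two sets of triples, $F_C$ and $I_C$. The first is where $C$ matters, and the second is where we can learn about it. Writing $d(I)=\sum_{z\in I}d(z)$, put
\[
f_d(z)=\max_{C:\,z\in F_C}\frac1{d(I_C)+\mu}\qquad(\text{zero if there is no such }C).
\]
A \emph{design} is a flow $d\in\D$ that minimizes $\max_{d'\in\D}\ip{d'}{f_d}$ up to an additive error of $1$. It \emph{catches} $C$ if $d(I_C)\ge\mu$. It \emph{misses} $z$ if $z\in F_C$ for some pool $C$ that it does not catch.

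\emph{A bet.} Pools with enough data get estimates $\theta_C$. Two such pools \emph{conflict} if $\|\theta_C-\theta_{C'}\|\ge t$. For each unordered conflicting pair, fix a coordinate $E$ attaining the norm. With $p=\theta_{C,E}$, $q=\theta_{C',E}$ and $s=(p+q)/2$, define
\[
X_{C,C'}(y)=\mathrm{sign}(q-p)\,\frac ts\,\big(\I\{y\in E\}+H^{-2}-s^2\big)=-X_{C',C}(y).
\]
This is the amount that $C$ loses to $C'$ when the next state is $y$. Such pairwise tests are in the spirit of \citet{birge} and \citet{diuk}. Let $\Y$ be the set of triples all of whose pools have estimates. Given weights $w$ on the pools, let $W(z)=\sum_{C\ni z}w(C)$. The \emph{charge} to $C$ for a transition from $z$ to $y$ is
\begin{equation}\label{eq:charge}
Y_C(z,y)=\frac1{256}\sum_{\substack{C'\ni z\\ C'\text{ conflicts with }C}}\frac{w(C')}{W(z)}\Big(X_{C,C'}(y)+\frac{t^2}8\Big)\qquad\text{if }z\in C\cap\Y,
\end{equation}
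and zero otherwise. Both sides of a bet pay the fee $t^2/8$. A valid pool wins it back in expectation.

\begin{algorithm}[H]
\caption{$\texttt{resolve}(\D,\C,n,r)$}\label{alg:resolve}
\begin{algorithmic}
\State Play a design for $F_C=I_C=C$ during $n$ episodes
\State For each pool with at least $\lceil16L/t^2\rceil$ transitions in these episodes, let $Q_C$ be the empirical law
\Statex \hspace{2em} of the first $\lceil16L/t^2\rceil$ next states, and let $\theta_C=\theta(Q_C)$
\State Give every pool the credit $\ell(C)=1$ and the weight $w(C)=1$
\Repeat
\State For $z\in\Y$, let $\bar\theta(z)$ be a coordinatewise $w$-weighted median of $\{\theta_C:C\ni z\}$
\State $F_C=\{z\in C\cap\Y:\|\theta_C-\bar\theta(z)\|\ge r\}$, \quad $I_C=\{z\in C\cap\Y:\|\theta_C-\bar\theta(z)\|\ge t\}$
\State Compute a design $d$ for these sets
\If{the caught pools have less than $1/10$ of the total weight}
\State \emph{Boost:} double the weight of every caught pool
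\Else
\State \emph{Duel:} play $d$ for one episode, and observe the transitions $(z_h,y_h)_{h\in[H]}$
\State Compute all charges, then multiply $\ell(C)$ and $w(C)$ by $1-\sum_hY_C(z_h,y_h)$ for every $C$
\EndIf
\Until{there have been $J=\lceil26L\rceil$ boosts or $n$ duels}
\State Call $C$ \emph{live} if $\ell(C)\ge e^{-L}$
\State For each $z\in\Y$ whose live pools have estimates at pairwise distance less than $2r$,
\Statex \hspace{2em} answer $Q_C$ for one live pool $C\ni z$, if there is one
\end{algorithmic}
\end{algorithm}

Duels destroy weight wherever pools disagree. Boosts bring forward dissenting pools that are too light to matter, as in the reweighting method of \citet{clarkson}. The weights sit on individual pools, which is why the number of patterns never enters.

\section{Main results}

We now state matching upper and lower bounds under Assumption~\ref{asm}. Recall that $H^2K=HT$.

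\begin{theorem}[Regret bound for \texttt{PPE}]\label{thm:upper}
Let $\Phi$ be any family of patterns and let $K\ge(H^2S^2A)^6$. Suppose that
\[
B(\phi)\,\Bm\ \ge\ H^2K\,\kappa\big(\Phi_{B(\phi)}\big)\qquad\text{for all }\phi\in\Phi .
\]
Then, on every MDP that obeys a pattern $\phi\in\Phi$, with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le\square\,L^5B(\phi).
\]
\end{theorem}

Taking $\delta=1/K$ gives the same bound in expectation. A constant budget gives regret $\wt O(\sqrt{H\kappa(\Phi)T})$, where $\wt O$ hides powers of $L$. The next theorem shows that the hypothesis on $B$ cannot be weakened for any family of step patterns.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Phi$ be any family of step patterns, and let $S\ge4$, $A\ge2$, $H\ge1+\log_2S$ and $K\ge H^6SA$. Suppose that, for every $\phi\in\Phi$, a learner has expected regret at most $B(\phi)$ on all MDPs that obey $\phi$. Then
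\[
B(\phi)\,\Bm\ \ge\ \frac{H^2K\,\kappa\big(\Phi_{B(\phi)}\big)}{10^4\log_2S}\qquad\text{for all }\phi\in\Phi .
\]
\end{theorem}

Together, the theorems reduce questions about regret to counting.

\begin{corollary}\label{cor}
Let $S,A,H,K$ satisfy the conditions of both theorems. Up to factors polylogarithmic in $HSAK$:
\begin{enumerate}
\item If the dynamics change at most once during the episode, at an unknown step, the minimax regret is $\sqrt{HSAT}$.
\item If they change at most twice, the minimax regret is $\sqrt{H^2SAT}$.
\item If they are constant on unknown intervals of at least $m$ steps, the minimax regret is $\sqrt{H^2SAT/m}$.
\item Let $B_0<B_1$. Regret $B_0$ on time-homogeneous MDPs and $B_1$ on all MDPs can be achieved together if and only if $B_0\ge\sqrt{HSAT}$ and $B_0B_1\ge H^2SAT$.
\end{enumerate}
\end{corollary}

\begin{proof}
All classes of steps are intervals, so $|\C(\Phi)|\le H^2SA$. In case 1 they are initial or final intervals. These cannot isolate the middle one of three steps, so $\kappa=2SA$. In case 2 every single step is a class, so $\kappa=HSA$. In case 3, a star of steps $h_1<h_2<\cdots$ has $h_{i+2}-h_i>m$, so it has at most $4H/m$ elements, while a single pattern can have $\lfloor H/m\rfloor$ classes. In case 4 the families $\Phi_{B_0}$ and $\Phi_{B_1}$ have star numbers $SA$ and $HSA$.
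\end{proof}

By case 4, a learner that attains the rate $\sqrt{HSAT}$ of \citet{azar} has regret of order $\sqrt{H^3SAT}$ on some time-inhomogeneous MDP. The factor $\sqrt H$ that it gains on one class is lost on the other. This lower bound also holds with step-independent rewards and no terminal reward, for MDPs that depart from homogeneity at a single triple (see the end of the appendix).

\subsection*{Computational efficiency}

\texttt{PPE} needs only the list of pools and, for each pool, the smallest budget of a pattern containing it. It does not enumerate patterns or policies. Each $\D_j$ is the flow polytope cut by $j+1$ linear constraints. The objective that defines a design is convex in $d$, and its value and a subgradient are found by linear programming. The running time is therefore polynomial in $H,S,A,K,L$ and $|\C(\Phi)|$.

\section{Proof sketch}

Complete proofs are in the appendix.

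\subsection{Sketch Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: linearization.} The warm start costs $\wt O(H\sqrt K)$. Afterwards the loss of any flow $d\in\D_0$ is, up to a constant and a negligible error, the linear function $\ip dG$ with $G(z)=\wh V_h(x)-R(z)-P\wh V_{h+1}(z)$. It remains to estimate $P\wh V_{h+1}(z)$.

\paragraph{Step 2: covering the pools.} Under any flow, the pools of mass at most $\mu$ cover a total mass of $O(\kappa\mu)$, since otherwise a random sample of triples would contain a star of size greater than $\kappa$. By the minimax theorem, one design then supplies data for all the pools that any surviving flow needs.

\paragraph{Step 3: exposing the invalid pools.} Coverage is not enough. An invalid pool may have plenty of data, all from members on which its estimate is right. We therefore need Step 2 with the mass of $C$ replaced by the mass of the set $I_C$ where it disagrees with the median. To get this, we cluster all estimates at random and colour the clusters red or blue. We keep only the triples whose median is red and whose dissenting pool lies deep inside a blue cluster. Among these, a dissenting pool disagrees with the median at every one of its members, so the star argument applies again.

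\paragraph{Step 4: counting duels and boosts.} Each duel removes a fraction of order $L/n$ of the total weight in expectation, and valid pools keep their credit. So the boosts run out before the duels do. If two live pools still disagree at $z$, then $z$ was missed at half of the boosts, or else one of them would have grown too heavy. Hence the unanswered triples have mass $\wt O(\kappa/(nr^2))$ under every surviving flow.

\paragraph{Putting everything together:} Summing over $r$ and using the law of total variance, we estimate the values of all surviving flows to accuracy $\wt O(H\sqrt{\kappa/n})$. A phase of accuracy $b/K$ therefore costs $\wt O(H^2K\kappa(\Phi_b)/b)$, which is $\wt O(\Bm)$ by hypothesis. Once $b$ falls below $B(\phi)$, all surviving policies are good enough for $\phi$.

\subsection{Sketch Proof of Theorem~\ref{thm:lower}}

We adapt the construction of \citet{domingues}, in which the agent waits and then chooses a gamble at a leaf of a tree. In a homogeneous base MDP every gamble loses about $\Delta=b/K$. For each triple of a star, some pattern in $\Phi_b$ lets us make that gamble profitable without changing the rest of the star. A fee makes it too costly to test the same pool at steps outside the star. To have regret $b$ on all these alternatives, the learner must try a typical gamble about $H^2/\Delta^2$ times. In the base MDP this costs $\kappa H^2/\Delta$, which is thus a lower bound on $\Bm$.

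\section{Conclusion}

We have shown that the minimax rate of \citet{azar} extends to unknown sharing of transitions, with $SA$ replaced by the star number of the candidate patterns. For patterns over the steps, the same quantity describes the whole frontier of achievable guarantees. What makes a family expensive is the number of separate places in which it can hide an exception.

Three questions remain open. We do not know the frontier for small $K$, where our warm start is wasteful. We do not know whether the star number still governs the regret when an adversary chooses the initial states. Finally, for families with exponentially many distinct pools, our bounds differ by powers of $\ln|\C(\Phi)|$ and are no longer tight up to logarithms.

\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Explanation}\\
\hline
$\Z$, $z=(h,x,a)$&The triples\\
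$\Phi$, $\C(\Phi)$, $\kappa$&The patterns, their pools and their star number\\
$B$, $\Bm$, $\Phi_b$&The budget, its minimum, and the patterns with budget at most $b$\\
$\Pl$, $\wh V$&The lower confidence kernel and the reference value function\\
$d$, $\pi_d$, $\D_j$&A flow under $\Pl$, its policy, and the flows surviving phase $j$\\
$d^\pi(z)$&The probability that $\pi$ visits $z$ under the true kernel\\
$G(z)$&$\wh V_h(x)-R(z)-P\wh V_{h+1}(z)$\\
$\sigma(z)^2$&The variance of $\wh V_{h+1}$ under $P(\cdot|z)$\\
$r$, $t$, $\mu$&The scale, the conflict margin and the mass threshold in \texttt{resolve}\\
$\ell(C)$, $w(C)$, $W$&The credit and weight of a pool, and the total weight of all pools\\
\hline
\end{tabular}
\end{center}

\section{Notation}

\subsection{Flows}

The flows are the nonnegative solutions of
\[
\sum_ad(1,x,a)=\I\{x=x_1\},\qquad\sum_ad(h+1,y,a)=\sum_{x,a}d(h,x,a)\Pl(y|h,x,a)\quad(h<H).
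\]
Each has total mass at most $H$. Where $d(h,x,\cdot)$ vanishes, $\pi_d$ is uniform. If $\Pl\le P$, induction on $h$ gives $d\le d^\pi$ for every policy $\pi$ with flow $d$.

\subsection{High probability events}

We use three standard facts. Each fails with probability at most $2e^{-L}$.
\begin{enumerate}
\item[(a)] If $\wh p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $|\sqrt{\wh p}-\sqrt p|\le\sqrt{L/n}$. This follows from Chernoff's bound and $\mathrm{KL}(q,p)\ge(\sqrt q-\sqrt p)^2$. It applies to the first $n$ transitions observed from a fixed triple or a fixed valid pool, whenever that many are observed.
\item[(b)] For adapted $\xi_k\in[0,1]$ and all $n$, we have $\sum_{k\le n}\xi_k\ge\frac12\sum_{k\le n}\E[\xi_k|\text{past}]-L$. This follows from (c) and $\E e^{-\xi}\le e^{-\E\xi/2}$.
\item[(c)] A nonnegative supermartingale started at $1$ never exceeds $e^L$ (Ville's inequality).
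\end{enumerate}
Lem.~\ref{lem:warm} uses these facts at most $2HS^2AK$ times. Lem.~\ref{lem:resolve} uses them at most $7HS|\C(\Phi)|$ times per call, each time conditionally on the past, and at most $K$ calls are started. By the choice of $L$, the event $\mathcal E$ that none of these uses fails has probability at least $1-\delta$. If the $K$ episodes end during a call, we complete it hypothetically for the analysis.

\section{Proof of the Regret Bounds}

Through the proof of Thm.~\ref{thm:upper} we assume its hypotheses. Since $K\ge\Gamma^6$ and $K/\Gamma\le n_0\le2K/\Gamma$,
\begin{equation}\label{eq:eps0}
\eps_0\le\frac{6HL\Gamma}{\sqrt K}\le\frac{6L}{H^3},\qquad n_0\eps_0\le8HL\sqrt K .
\end{equation}
For $b\ge\Bm$, apply the hypothesis on $B$ to a pattern of largest budget in $\Phi_b$. Together with $\kappa\ge1$, this gives
\begin{equation}\label{eq:budget}
\kappa(\Phi_b)\le\frac{b\,\Bm}{H^2K},\qquad\Bm\ge H\sqrt K .
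\end{equation}

We begin with the reduction to a linear problem.

\begin{lemma}\label{lem:warm}
Under $\mathcal E$, the warm start has regret at most $5n_0\eps_0$, and $\Pl\le P$. Let $g^*=\min_{d\in\D_0}\ip dG$ and $\zeta=700L^{3/2}H/\sqrt K$. Then every $d\in\D_0$ satisfies
\[
0\le\ip dG\le27\eps_0,\qquad v^*-v(\pi_d)\le\ip dG-g^*+\zeta,\qquad\ip d{\sigma^2}\le9H^2 .
\]
\end{lemma}

\begin{proof}
Apply (a) to every triple, next state and count. In every episode we get $\sqrt{\Pl}\le\sqrt P\le\sqrt{\Pl}+\sqrt\beta$, and hence $0\le P-\Pl\le2\sqrt{\beta P}$. By Cauchy--Schwarz, for every nonnegative function $V$,
\begin{equation}\label{eq:leak}
0\le(P-\Pl)V(z)\le2\sqrt{S\beta(z)\,P(V^2)(z)} .
\end{equation}
Let $\pi$ have flow $d$, and put $u(d)=\ip d\beta$. Unrolling the Bellman equations along $\Pl$ gives
\[
v^+(d)-v(\pi)=\sum_zd(z)\,(P-\Pl)(2H-h-V^\pi_{h+1})(z).
\]
By Eq.~\ref{eq:leak} and $H^3S=\lambda\eps_0$,
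\begin{equation}\label{eq:opt}
0\le v^+(d)-v(\pi)\le4\sqrt{H^3S\,u(d)}\le2\lambda u(d)+2\eps_0 .
\end{equation}

\emph{Regret.} Let $N_k$ be the counts before episode $k$, and let $u_k$ be the value of $u$ at the flow played in it. For each $z$, the sum over $k$ of $\I\{z\text{ is visited in episode }k\}/(N_k(z)+1)$ is at most $1+\ln K\le L$. By (b), $\sum_kd^{\pi_k}(z)/(N_k(z)+1)\le4L$. Therefore $\lambda\sum_ku_k\le32\lambda HSAL^2=n_0\eps_0$. By Eq.~\ref{eq:opt}, $U_k\ge v^*$ and
\[
\sum_k\big(U_k-v(\pi_k)\big)\le\sum_k(3\lambda u_k+2\eps_0)\le5n_0\eps_0 .
\]
This bounds the regret, and shows that $U=\min_kU_k\le v^*+5\eps_0$.

\emph{The set $\D_0$.} From here on, $\Pl$ and $\beta$ are those of the selected episode. We have $v^*\le\wh V_1(x_1)=\max_dv^+(d)\le U$, so the flow $d^*$ of $\pi^*$ lies in $\D_0$. For $d\in\D_0$ we have $\lambda u(d)\le U-v^+(d)\le10\eps_0$. Then Eq.~\ref{eq:opt} gives $\wh V_1(x_1)-v(\pi_d)\le27\eps_0$.

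\emph{Linearization.} By induction $0\le\wh V_{h+1}\le2H-h$, so $G\ge0$ by the definition of $\wh V$. Let $\pi$ have flow $d$, and put $\Delta_h=\wh V_h-V_h^\pi$. Then $\Delta_h(x)=\sum_a\pi(a|h,x)[G(z)+P\Delta_{h+1}(z)]$ and $\Delta_{H+1}=0$. Thus $0\le\Delta_h\le2H$, and the expectation of $\Delta_h$ along $\pi$ is nonincreasing in $h$. Unrolling along $\Pl$,
\[
\wh V_1(x_1)-v(\pi)=\ip dG+\sum_zd(z)(P-\Pl)\Delta_{h+1}(z).
\]
The last sum is nonnegative. This proves the first inequality of the lemma, and also $g^*\le\ip{d^*}G\le\wh V_1(x_1)-v^*$. For $\pi=\pi_d$ with $d\in\D_0$, Eq.~\ref{eq:leak} and $d\le d^\pi$ bound the sum by
\[
2\Big(2HS\,u(d)\sum_zd^\pi(z)P\Delta_{h+1}(z)\Big)^{1/2}\le2\Big(2H^2S\cdot\frac{10\eps_0}\lambda\cdot27\eps_0\Big)^{1/2}\le47\sqrt{\eps_0^3/H}\le\zeta .
\]
The last step uses Eq.~\ref{eq:eps0} and $\Gamma^3\le\sqrt K$. The second inequality follows.

\emph{Variance.} Since $\wh V_h(x)\ge P\wh V_{h+1}(z)$, telescoping along a trajectory of $\pi$ gives
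\[
\ip{d^\pi}{\sigma^2}\le H^2+\E\sum_h\big[\wh V_h(x_h)^2-(P\wh V_{h+1}(z_h))^2\big]\le H^2+4H\,\E\sum_h\big[\wh V_h(x_h)-P\wh V_{h+1}(z_h)\big]\le9H^2 .\qedhere
\]
\end{proof}

The next four lemmas concern one call $\texttt{resolve}(\D,\C,n,r)$ with $n\le K$ and $r\le H^{-2}$. Here $\C$ is the set of pools of a subfamily of $\Phi$, and $\kappa$ is the star number of that subfamily. The first two lemmas do not depend on the accuracy of the estimates.

\begin{lemma}\label{lem:star}
Let $(F_C,I_C)$ be either of the two systems of sets in Algorithm~\ref{alg:resolve}. For every nonnegative measure $d$ on $\Z$ and every $\nu>0$,
\[
d\Big(\bigcup_{C:\,d(I_C)\le\nu}F_C\Big)\le22\,\kappa\nu .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the union. For each $z\in\Omega$, fix a pool $C_z$ with $z\in F_{C_z}\subseteq I_{C_z}$ and $d(I_{C_z})\le\nu$. Give each triple $z$ an independent Poisson number of marks, with mean $d(z)/\nu$. Call $z\in\Omega$ \emph{alone} if it has exactly one mark and no other member of $I_{C_z}$ has any. This has probability
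\[
\frac{d(z)}\nu\,e^{-d(I_{C_z})/\nu}\ge\frac{d(z)}{e\nu}.
\]
If $F_C=I_C=C$, the triples that are alone form a star. Taking expectations gives $d(\Omega)\le e\kappa\nu$.

For the second system we use the random shifts of \citet{miller}. Consider the points $\theta_C$ and $\bar\theta(z)$, of which there are at most $|\C|+HSA\le e^L/4$. Each point $p$ draws an independent exponential variable $\xi_p$ of mean $8t$. Each point $q$ joins the cluster of the $p$ that maximizes the score $\xi_p-\|p-q\|$. This clustering has two properties.
\begin{itemize}
\item With probability at least $3/4$, all $\xi_p$ are below $8Lt=r/2$. The winning score of $q$ is at least $\xi_q\ge0$, so $q$ is then at distance less than $r/2$ from its centre. Hence all clusters have diameter less than $r$.
\item Fix $q$. For every real $s$ we have $\Pr(\xi_p>s+2t)\ge e^{-1/4}\Pr(\xi_p>s)$. Condition on the other shifts and sum over $p$. This shows that the winner for $q$ leads by more than $2t$ with probability at least $e^{-1/4}\ge3/4$. All points within distance $t$ of $q$ then join the same cluster as $q$.
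\end{itemize}
Colour each cluster red or blue by a fair coin. Call $z\in\Omega$ \emph{separated} if $\bar\theta(z)$ is red and every point within distance $t$ of $\theta_{C_z}$ is blue. Since $\|\theta_{C_z}-\bar\theta(z)\|\ge r$, this has probability at least $\frac12\cdot\frac14$, independently of the marks.

Let $X$ be the set of triples that are alone and separated. Suppose that $z\ne z'$ lie in $X$ and $z'\in C_z$. Since $z$ is alone, $z'\notin I_{C_z}$. As $z'\in\Y$, this means that $\bar\theta(z')$ is within distance $t$ of $\theta_{C_z}$, so it is blue. But $z'$ is separated, so $\bar\theta(z')$ is red. This contradiction shows that $X$ is a star. Therefore $\kappa\ge\E|X|\ge d(\Omega)/(8e\nu)$.
\end{proof}

\begin{lemma}\label{lem:design}
For every design computed in Algorithm~\ref{alg:resolve} and every $d'\in\D$, the triples missed by the design have $d'$-mass at most $48\kappa L\mu$.
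\end{lemma}

\begin{proof}
For any flow $d$ and $s>0$, Lem.~\ref{lem:star} gives $d(\{f_d>s\})\le\min(H,22\kappa/s)$. Also $f_d\le1/\mu\le K$. Hence
\[
\ip d{f_d}\le\int_0^K\min(H,22\kappa/s)\,ds\le1+22\kappa\ln(HK).
\]
The function $\ip{d'}{f_d}$ is continuous, linear in $d'$ and convex in $d$, and $\D$ is compact and convex. By the minimax theorem \citep{sion},
\[
\min_d\max_{d'}\ip{d'}{f_d}=\max_{d'}\min_d\ip{d'}{f_d}\le\max_{d'}\ip{d'}{f_{d'}}\le23\kappa L .
\]
A design $d$ therefore has $\ip{d'}{f_d}\le24\kappa L$ for all $d'\in\D$. On missed triples, $f_d\ge1/(2\mu)$.
\end{proof}

We next analyse the duels. Call a valid pool $C$ \emph{accurate} if it has no estimate, or if $\|\theta_C-\theta(P(\cdot|z))\|\le t/4$ for its members $z$.

\begin{lemma}\label{lem:duel}
Suppose that $\Pl\le P$. All credits and weights stay positive, and:
\begin{enumerate}
\item[(i)] For every accurate valid pool $C$, the process $1/\ell(C)$ is a supermartingale.
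\item[(ii)] Each duel multiplies the total weight $W$ by $1-\xi$, where $\xi\in[0,1]$ and $\E[\xi|\text{past}]\ge24L/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=1/256$. In the definition of $X_{C,C'}$, the bracket has absolute value at most $1$, and $s\ge1/H$. So $|X_{C,C'}|\le tH$. Since $t\le H^{-2}$, we get $\sum_h|Y_C(z_h,y_h)|\le2\eta$, which proves positivity.

(i) Let $z\in C\cap\Y$, let $C'\ni z$ conflict with $C$, and let $y\sim P(\cdot|z)$. Write $X=X_{C,C'}(y)$, and let $p_*$ be the coordinate $E$ of $\theta(P(\cdot|z))$. We have $|p_*-p|\le t/4$ and $|p-s|\ge t/2$. So $p_*$ lies on the same side of $s$ as $p$, at distance at least $t/4$. Therefore
\[
\E X=-\frac ts\,|p_*-s|\,(p_*+s)\le-\frac{t^2}4 .
\]
Moreover $s\ge t/2$, so $p_*\le2s+t/4\le5s/2$. Bounding the square of the bracket by its absolute value gives $\E X^2\le t^2(p_*^2+s^2)/s^2\le7.25\,t^2$. It follows that $\E[X+t^2/8]\le-t^2/8$ and $\E(X+t^2/8)^2\le8t^2$.

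Let $\alpha\le1$ be the sum of the coefficients $w(C')/W(z)$ in Eq.~\ref{eq:charge}. By Cauchy--Schwarz, the charge $Y=Y_C(z,y)$ satisfies
\[
\E Y\le-\eta\alpha t^2/8,\qquad\E Y^2\le8\eta^2\alpha t^2,\qquad\text{and so}\qquad\E Y+4\,\E Y^2\le0 .
\]
The last inequality is trivial for $z\notin C\cap\Y$. Now let $\rho_h=1-\sum_{i\le h}Y_C(z_i,y_i)\ge1/2$. Condition on the history up to the choice of $z_h$, and use $1/(1-u)\le1+u+2u^2$ for $|u|\le1/2$:
\[
\E\,\frac{\rho_{h-1}}{\rho_h}\le1+\frac1{\rho_{h-1}}\Big(\E Y+\frac{2\,\E Y^2}{\rho_{h-1}}\Big)\le1 .
\]
Hence $\E[1/\rho_H]\le1$. A duel multiplies $\ell(C)$ by $\rho_H$, and a boost leaves it unchanged.

(ii) Let $z\in\Y$. The bets cancel by antisymmetry, so for every $y$,
\[
\sum_Cw(C)Y_C(z,y)=\frac{\eta t^2}8\sum_{C\ni z}w(C)\sum_{\substack{C'\ni z\\C'\text{ conflicts with }C}}\frac{w(C')}{W(z)}\ \ge\ \frac{\eta t^2}{16}\sum_{C:\,z\in I_C}w(C).
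\]
For the inequality, let $z\in I_C$. In some coordinate, $\theta_C$ differs from the median by at least $t$. The pools at or beyond the median in that coordinate all conflict with $C$, and they carry at least half of $W(z)$. For $z\notin\Y$ all charges vanish and $z$ lies in no $I_C$. Thus $\xi\ge0$. The duel visits $z$ with probability at least $d(z)$, and the caught pools have weight at least $W/10$. So
\[
\E[\xi|\text{past}]\ge\frac{\eta t^2}{16}\sum_C\frac{w(C)}W\,d(I_C)\ge\frac{\eta t^2\mu}{160}\ge\frac{24L}n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:resolve}
Suppose that every triple lies in a valid pool of $\C$. Under $\mathcal E$, every answer $Q$ given for a triple $z$ satisfies $\|\theta(Q)-\theta(P(\cdot|z))\|\le3r$. For every $d'\in\D$, the unanswered triples have $d'$-mass at most $\square\,\kappa L^4/(nr^2)$.
\end{lemma}

\begin{proof}
Apply (b) to the number of visits to a pool in an episode, divided by $H$. Every pool caught by the first design receives at least $n\mu/2-HL\ge\lceil16L/t^2\rceil$ transitions. Every triple outside $\Y$ is therefore missed by that design, and Lem.~\ref{lem:design} gives $d'(\Z\setminus\Y)\le48\kappa L\mu$.

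Adding $H^{-2}$ under two square roots can only bring them closer. So by (a), all valid pools are accurate. By Lem.~\ref{lem:duel}(i) and (c), their credits never fall below $e^{-L}$. Each $z\in\Y$ thus lies in a live pool whose estimate is within $t/4$ of $\theta(P(\cdot|z))$. An answer is within $2r$ of that estimate, which proves the first claim.

Let $g(C)$ be the number of boosts that doubled $C$, so that $w(C)=2^{g(C)}\ell(C)$. A boost multiplies $W$ by at most $1.1$. Let $\xi_1,\xi_2,\dots$ be the fractions of weight removed by the duels. At the end of the loop,
\begin{equation}\label{eq:weight}
e^{-L}\le W\le e^L\,1.1^J\exp\Big(-\sum_k\xi_k\Big).
\end{equation}
Since $J\le27L$, this gives $\sum_k\xi_k\le5L$. If there had been $n$ duels, Lem.~\ref{lem:duel}(ii) and (b) would give $\sum_k\xi_k\ge11L$. So the loop ends with $J$ boosts.

By Eq.~\ref{eq:weight}, a live pool has $2^{g(C)}\le e^{2L}1.1^J$. Since $J\ge26L$, this implies $g(C)\le J/4$. Now let $z\in\Y$ be unanswered. It lies in two live pools $C,C'$ with $\|\theta_C-\theta_{C'}\|\ge2r$. At every boost, the triangle inequality puts $z$ in $F_C$ or in $F_{C'}$. Unless the design misses $z$, one of these two pools is then caught and doubled. As $g(C)+g(C')\le J/2$, the triple $z$ is missed at no fewer than $J/2$ boosts. Summing Lem.~\ref{lem:design} over the $J$ boosts, the unanswered triples in $\Y$ have $d'$-mass at most $96\kappa L\mu$. The total is at most $144\kappa L\mu=\square\,\kappa L^4/(nr^2)$.
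\end{proof}

We now pass from the metric to values.

\begin{lemma}\label{lem:value}
If $\|\theta(Q)-\theta(P(\cdot|z))\|\le D\le3/H^2$, then $|Q\wh V_{h+1}-P\wh V_{h+1}(z)|\le14L(1+\sigma(z))D$.
\end{lemma}

\begin{proof}
Write $V=\wh V_{h+1}$, $P=P(\cdot|z)$, $\sigma=\sigma(z)$ and $m=PV$. Let $E_\tau=\{V>\tau\}$ for $\tau\ge m$, and $E_\tau=\{V\le\tau\}$ for $\tau<m$. These sets belong to $\G$, so
\[
|QV-PV|\le\int_0^{2H}|Q(E_\tau)-P(E_\tau)|\,d\tau\le\int_0^{2H}\Big[2D\big(\sqrt{P(E_\tau)}+1/H\big)+D^2\Big]d\tau .
\]
By Chebyshev's inequality, $\sqrt{P(E_\tau)}\le\min(1,\sigma/|\tau-m|)$, whose integral is at most $2(1+\sigma\ln 2H)$. The right side is therefore at most $4D(1+\sigma L)+4D+6D$.
\end{proof}

\begin{lemma}\label{lem:phase}
There is an absolute constant $c\ge1$ with the following property. If the MDP obeys a pattern in $\Phi_{b_j}$, then under $\mathcal E$ the estimate $\wh G$ of phase $j$ satisfies
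\[
|\ip d{\wh G-G}|\le cL^4b_j/K=\eps_j\qquad\text{for all }d\in\D_{j-1}.
\]
\end{lemma}

\begin{proof}
Write $b=b_j$, $n=n_j\le K$ and $\kappa=\kappa(\Phi_b)$. There are at most $L$ scales, and the smallest is at most $1/(H^2K)$. Let $r(z)$ be the smallest scale at which $z$ is answered. Unless it is the smallest scale of all, $z$ is unanswered at scale $r(z)/2$. By Lem.~\ref{lem:resolve},
\[
\sum_{z\text{ answered}}d(z)r(z)^2\le\frac1n+\sum_r(2r)^2\,\frac{\square\kappa L^4}{nr^2}\le\frac{\square\kappa L^5}n .
\]
The triples that are never answered are unanswered at scale $H^{-2}$. They have mass at most $\square\kappa L^4H^4/n$, and on them $|\wh G-G|\le2H$. On the other triples we use Lem.~\ref{lem:value} with $D=3r(z)$. By Lem.~\ref{lem:warm}, $\ip d{(1+\sigma)^2}\le20H^2$, so Cauchy--Schwarz gives
\[
|\ip d{\wh G-G}|\le\square L^{7/2}H\sqrt{\frac\kappa n}+\square L^4H^5\,\frac\kappa n .
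\]
By Eq.~\ref{eq:budget} and the choice of $n_j$, we have $\kappa/n\le Lb^2/(H^2K^2)$. The bound is thus at most $\square L^4(b/K)(1+LH^3b/K)$. Finally, $b/K\le\eps_0/L^4$, so $LH^3b/K\le6$ by Eq.~\ref{eq:eps0}. None of these constants depends on $c$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper}}

Let the MDP obey $\phi$, and assume $\mathcal E$. Let $j^*\ge1$ be the first index with $b_{j^*}<B(\phi)$. Then $\phi\in\Phi_{b_j}$ for $1\le j<j^*$. By Lem.~\ref{lem:phase} and induction, each such $\D_j$ contains a minimizer of $\ip dG$ over $\D_0$, and all its members satisfy $\ip dG\le g^*+4\eps_j$. Together with Lem.~\ref{lem:warm}, which covers $\D_0$, this gives
\begin{equation}\label{eq:gap}
v^*-v(\pi_d)\le\square\,\eps_j+\zeta\qquad\text{for }1\le j\le j^*\text{ and }d\in\D_{j-1}.
\end{equation}
We bound the regret in three parts.

The warm start and the terms $\zeta$ contribute at most $5n_0\eps_0+K\zeta\le\square L^{3/2}H\sqrt K\le\square L^{3/2}\Bm$, by Eq.~\ref{eq:eps0} and Eq.~\ref{eq:budget}.

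A phase $j<j^*$ has at most $2Ln_j\le2K\Bm/b_j+2L$ episodes, all played from $\D_{j-1}$. It contributes at most $\square(L^4\Bm+L\eps_j)\le\square L^4\Bm$. The same two equations give $b_1/\Bm\le\Gamma\le K$, so there are at most $L$ phases.

All later episodes are played from subsets of $\D_{j^*-1}$, whether or not the later estimates are accurate. By Eq.~\ref{eq:gap} they contribute at most $\square K\eps_{j^*}\le\square L^4B(\phi)$.

The sum is at most $\square L^5B(\phi)$. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}

Fix $b\ge\Bm$, and let $\kappa=\kappa(\Phi_b)$. Suppose first that $b\le K/(20H)$. Put $\eps=5b/(HK)$, so that $\eps H\le1/(4H)$.

\paragraph{The base MDP.} Let $D=\lfloor\log_2(S-2)\rfloor-1$. Then $2^D\ge S/8$ and $D+2\le\min(H,\frac32\log_2S)$. The states are a waiting state $x_1$, a complete binary tree with $2^D$ leaves, and two absorbing states called good and bad. Any remaining states are absorbing and unreachable. At $x_1$, the first action stays and the others move to the root. At an internal node, the first action moves left and the others move right. At a leaf, every action leads to the good state with probability $\frac12-\eps$, and otherwise to the bad state. Every leaf can be reached at every step $h\ge D+2$.

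Take a largest star of steps for $\Phi_b$, and delete its steps below $D+2$. If nothing remains, use the star $\{H\}$. The resulting star $X$ has $|X|\ge\kappa/(SA(D+2))$. Call $(h,x,a)$ a \emph{target} if $h\in X$ and $x$ is a leaf. The number of targets is
\[
M=2^DA|X|\ \ge\ \max\Big(2,\ \frac{SA}8,\ \frac\kappa{8(D+2)}\Big).
\]
The reward is $1$ in the good state and $0$ in the bad state. It is $\frac12$ elsewhere, except that leaves pay $0$ at steps outside $X$. The terminal reward is $H$ in the good state, $0$ in the bad state and $H/2$ elsewhere.

An episode acts at a leaf at most once, and it earns exactly $H$ if it never does. Acting at a leaf at step $h$, with probability $p$ of reaching the good state, changes the expected return by
\begin{equation}\label{eq:gain}
\big(p-\tfrac12\big)(2H-h)-\tfrac12\,\I\{h\notin X\}.
\end{equation}
The transitions do not depend on the step, so this MDP obeys every pattern in $\Phi$. Write $\E_0$ for expectation in it. Let $N(z)$ count the visits to $z$ in all $K$ episodes. Let $N_{\rm in}$ count the visits to targets, and $N_{\rm out}$ the visits to leaves at steps outside $X$. By Eq.~\ref{eq:gain} and $\eps H|X|\le\frac12$,
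\begin{equation}\label{eq:base}
\Bm\ \ge\ \eps H\,\E_0N_{\rm in}+\tfrac12\E_0N_{\rm out}\ \ge\ \eps H\big(\E_0N_{\rm in}+|X|\,\E_0N_{\rm out}\big).
\end{equation}

\paragraph{The alternatives.} For a target $z=(h,x,a)$, choose a pattern in $\Phi_b$ with a class of steps $T_h$ such that $T_h\cap X=\{h\}$. Change the probability of the good state at $(h',x,a)$ to $\frac12+\eps$ for all $h'\in T_h$. The new MDP obeys that pattern, so the learner has expected regret at most $b$ in it. Write $\E_z$ for its expectation.

In this MDP, Eq.~\ref{eq:gain} is at least $\eps H$ at $z$. It is nonpositive at all other leaf triples, because $2\eps H\le\frac12$. Hence $b\ge\eps H(K-\E_zN(z))$, that is, $\E_zN(z)\ge4K/5$.

Let $\mathrm{KL}_z$ be the relative entropy of the law of the whole interaction in the base MDP with respect to its law in this alternative. Each visit to a modified triple contributes $2\eps\ln\frac{1+2\eps}{1-2\eps}\le16\eps^2$. A target is modified in exactly one alternative, and any other triple in at most $|X|$. By the chain rule and Eq.~\ref{eq:base},
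\[
\overline{\mathrm{KL}}:=\frac1M\sum_z\mathrm{KL}_z\le\frac{16\eps^2}M\big(\E_0N_{\rm in}+|X|\,\E_0N_{\rm out}\big)\le\frac{16\eps\Bm}{HM}.
\]
By the inequalities of Pinsker and Jensen, and since $N_{\rm in}\le K$,
\[
\frac45\le\frac1{KM}\sum_z\E_zN(z)\le\frac1M+\sqrt{\overline{\mathrm{KL}}/2}.
\]
As $M\ge2$, this forces $\overline{\mathrm{KL}}\ge1/8$. Substituting the value of $\eps$,
\begin{equation}\label{eq:lower}
b\,\Bm\ \ge\ \frac{H^2KM}{640}\ \ge\ \frac{H^2K\kappa}{10^4\log_2S}.
\end{equation}

\paragraph{Large budgets.} We claim that $\Bm\ge H^4SA/72$. If $\Bm\le K/(20H)$, then Eq.~\ref{eq:lower} with $b=\Bm$ and $M\ge SA/8$ gives $\Bm\ge H\sqrt{SAK}/72$. Otherwise $\Bm>K/(20H)$. In both cases the claim follows from $K\ge H^6SA$. For $b>K/(20H)$ we therefore have
\[
b\,\Bm\ge\frac{H^3SAK}{1440}\ge\frac{H^2K\kappa}{1440}.
\]
Taking $b=B(\phi)$ completes the proof. \qed

\paragraph{Step-independent rewards.} We finally justify the remark after Corollary~\ref{cor}. Let $H\ge4(1+\log_2S)$, and let $K$ be arbitrary. Suppose that a learner has expected regret at most $B_0$ on homogeneous MDPs, and at most $B_1\in(0,HK/40]$ on MDPs that differ from a homogeneous one at a single triple.

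Use the construction above with no terminal reward and with reward $\frac12$ at the leaves at all steps. Take $X=\{D+2,\dots,\lfloor H/2\rfloor\}$, $T_h=\{h\}$ and $\eps=10B_1/(HK)\le\frac14$. Then $M\ge HSA/32$, and Eq.~\ref{eq:gain} becomes $(p-\frac12)(H-h)$. This gives $B_0\ge\frac12\eps H\,\E_0N_{\rm in}$, and again $\E_zN(z)\ge4K/5$. Only targets are modified, so $\frac18\le\overline{\mathrm{KL}}\le32\eps B_0/(HM)$. Hence $B_0B_1\ge10^{-5}H^2SAT$.

\end{document}
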